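\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\BB{\mathbb{B}}
\def\Var{\mathbb{V}\mathrm{ar}}
\def\Cov{\mathbb{C}\mathrm{ov}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\medskip\noindent\textit{\underline{#1}}.}

\title[The fastest normal approximation of Hadwiger's functional]{The fastest normal approximation of Hadwiger's functional under a diameter bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a convex body $K\subset\R^d$, draw $X_K$ from the density proportional to $e^{-\pi\dist^2(x,K)}$, and let $F_K$ be the standardized version of $\dist^2(X_K,K)$. Garino and Nourdin showed that $F_K$ is within total variation distance $O(d^{\alpha-1/2})$ of the normal law when $\diam(K)\le d^\alpha$. We determine how small this distance can be in the same class of bodies. For $\alpha<\frac3{10}$, its infimum has order $d^{-1/2}$. For $\frac3{10}<\alpha<\frac12$, its infimum is $\exp(-\Theta(d^{5\alpha-3/2}\log d))$, and the largest number of initial moments that $F_K$ can share exactly with the normal law has order $d^{5\alpha-3/2}$, with constants depending on $\alpha$. The lower bounds come from an estimate for the Wills polynomial in the complex plane. The matching examples are built from Gaussian polytopes and a perturbed cube.

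\medskip
\noindent{\bf Keywords:} convex body, intrinsic volumes, Wills functional, central limit theorem, moment matching, Gaussian polytope.
\end{abstract}

\maketitle

\section{Introduction}

Garino and Nourdin \cite{GN} proved a quantitative central limit theorem for a random variable that encodes the intrinsic volumes of a high-dimensional convex body. We ask how much their rate could be improved by any additional assumption on the shape of the body. We first recall the objects involved.

\subsection{Intrinsic volumes and the Wills polynomial}
By a convex body we mean a compact convex set $K\subset\R^d$ with nonempty interior. We write $h_K$ for its support function, $\Pi_K$ for the nearest point map onto $K$, $\BB^d$ for the Euclidean unit ball and $\kappa_d$ for the volume of $\BB^d$. The intrinsic volumes $v_0(K)=1,v_1(K),\dots,v_d(K)$ are defined by Steiner's formula
$${\rm Vol}_d(K+r\BB^d)=\sum_{k=0}^d\kappa_{d-k}\,v_k(K)\,r^{d-k}.$$
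We refer to \cite{Sch} for their standard properties. Their generating function is the \emph{Wills polynomial} $W_K(\lambda)=\sum_kv_k(K)\lambda^k$. By Hadwiger's formula \cite{Had},
\begin{equation}\label{had}
W_K(\lambda)=\int_{\R^d}e^{-\pi\dist^2(x,\lambda K)}dx,\qquad\lambda>0.
\end{equation}
In particular, $W_{K\times K'}=W_KW_{K'}$. Chevet \cite{Che} and McMullen \cite{McM} proved that the intrinsic volumes are ultra log-concave. With $v_{d+1}(K)=0$, this means that
\begin{equation}\label{ulc}
\rho_k=\frac{(k+1)v_{k+1}(K)}{v_k(K)}\quad\mbox{is nonincreasing in }k\in\{0,\dots,d\}.
\end{equation}
It follows that $v_k(K)\le v_1(K)^k/k!$. We also recall that $v_1(K)\le\sqrt{2\pi d}\,R$ if $K\subset R\,\BB^d$.

\subsection{The Hadwiger-Wills information content}
Let $X_K$ have the \emph{Hadwiger-Wills density} $e^{-\pi\dist^2(x,K)}/W_K(1)$, and set
$$H_K=\pi\dist^2(X_K,K),\qquad\sigma^2=\Var(H_K),\qquad F_K=\frac{H_K-\E[H_K]}{\sigma}.$$
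Let $V_K$ take the value $k$ with probability $v_k(K)/W_K(1)$. Formula (\ref{had}) gives
\begin{equation}\label{laplace}
\E[e^{-\xi H_K}]=\lambda^{-d}\,\frac{W_K(\lambda)}{W_K(1)},\qquad\lambda=\sqrt{1+\xi},\quad{\rm Re}\,\xi>-1.
\end{equation}
Thus $H_K$ has a gamma law with scale $1$ and random shape $(d-V_K)/2$. Lotz, McCoy, Nourdin, Peccati and Tropp \cite{LMNPT} used this link to show that $V_K$ concentrates. Writing $N$ for a standard Gaussian variable, the main theorem of \cite{GN} states that, for fixed $\alpha\ge0$ and uniformly in $K$,
\begin{equation}\label{gn}
\diam(K)\le d^\alpha\quad\Longrightarrow\quad d_{TV}(F_K,N)=O(d^{\alpha-\frac12}).
\end{equation}

When $K$ shrinks to a point, $H_K$ becomes a gamma variable with shape $d/2$, whose distance to the normal law has order $d^{-1/2}$. Every component of the gamma mixture is skewed to the right, so one might expect that no body does better. We show that this is true up to diameters of order $d^{3/10}$, and that beyond them the distance can be smaller than any power of $d$.

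\subsection{Our main result}
Let $\ell(K)$ be the supremum of the integers $L$ such that $\E[F_K^k]=\E[N^k]$ for all $k\le L$.

\begin{theorem}\label{main}
For $d\ge1$ and $D>0$, set $M=D^5/d^{3/2}$.
\begin{enumerate}
\item[(a)] There are universal constants $c,C>0$ such that, if $d\ge C$, every convex body $K\subset\R^d$ with $\diam(K)\le D$ satisfies
\begin{equation}\label{lower}
d_{TV}(F_K,N)\ge d^{-C(1+M)}\qquad\mbox{and}\qquad\ell(K)\le C(1+M).
\end{equation}
If moreover $M\le c$, then $d_{TV}(F_K,N)\ge c/\sqrt d$.
\item[(b)] For each $\alpha\in(\frac3{10},\frac12)$ there are $c_\alpha,C_\alpha>0$ with the following property. If $d\ge C_\alpha$, $M\ge C_\alpha$ and $D\le d^\alpha$, then some origin-symmetric convex body $K\subset\R^d$ with $\diam(K)\le D$ satisfies
\begin{equation}\label{upper}
d_{TV}(F_K,N)\le d^{-c_\alpha M}\qquad\mbox{and}\qquad\ell(K)\ge c_\alpha M.
\end{equation}
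\end{enumerate}
\end{theorem}

By (\ref{gn}), bodies of diameter at most $1$ achieve the rate $O(d^{-1/2})$. Using them when $M<C_\alpha$, we obtain the following.

\begin{corollary}\label{cor}
Let $\varepsilon(d,D)$ be the infimum of $d_{TV}(F_K,N)$ over the convex bodies $K\subset\R^d$ of diameter at most $D$, and fix $\alpha\in[0,\frac12)$. For all large $d$ and all $0<D\le d^\alpha$,
$$\log\frac1{\varepsilon(d,D)}\asymp\Big(1+\frac{D^5}{d^{3/2}}\Big)\log d,$$
with constants depending only on $\alpha$. If $\alpha<\frac3{10}$, then $\varepsilon(d,d^\alpha)\asymp d^{-1/2}$.
\end{corollary}

The closest earlier result is (\ref{gn}). It bounds the largest distance in the class, whereas Theorem \ref{main} concerns the smallest one. We know of no earlier example with a superpolynomial rate, and of no earlier bound of the form (\ref{lower}). In the conic setting, central limit theorems were proved by Goldstein, Nourdin and Peccati \cite{GNP} and, under the optimal assumption, by Kabluchko \cite{Kab}. The asymptotic normality of $V_K$ itself is a different question, for which we refer to \cite[Section 1.2]{GN} and \cite[Conjecture 2.23]{KMP}.

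\subsection{Sketch of the proof of (\ref{lower})}
Put $w=\log W_K$ and $m=D\sqrt d$. If $H_K$ were exactly Gaussian, (\ref{laplace}) would force $w'''\ge d$ near $\lambda=1$. Convexity, however, gives $-2\pi D^2\le w''\le0$. So the Gaussian behavior must break down at a distance of order $\delta=D^2/d$ from $\lambda=1$. On a complex disc of this size, $W_K$ divided by a suitable exponential is bounded by $e^{Cm\delta^2}$, and $m\delta^2=M$. The Schwarz lemma and the three circles theorem then give (\ref{lower}). This use of harmonic interpolation for generating functions is in the spirit of \cite{MS}.

\subsection{Sketch of the proof of (\ref{upper})}
It is enough to make about $M$ cumulants vanish. We work with blocks of dimension $p\approx\sqrt d/D$, so that $M\approx d/p^5$. Let $P\subset\R^p$ be a Gaussian polytope with exponentially many vertices. Its support function is almost constant on the sphere, although its spherical gradient is not small. This is an instance of superconcentration \cite{Cha}.

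We deform $P^n$ by taking a union of bodies in which all $n$ factors have been moved slightly towards a ball. Superconcentration allows this deformation to control the Taylor coefficients of $\log W$ at the scale $n^{-1/2}$. With $n$ a little larger than $p^4$, we cancel in this way about $\min(M,\log p)$ cumulants.

If $M$ is larger than $\log p$, the remaining error is at most $d^{-20}$ on a complex disc. We remove it to order $M$ with one more factor, a body close to a cube whose intrinsic volumes can be prescribed exactly. In both stages, exact equalities are obtained from Brouwer's theorem, as in the construction of spherical designs in \cite{BV}.

\subsection{Organisation of the paper}
Section \ref{prelim} collects estimates on the Wills polynomial and on the distance function. Section \ref{comments} discusses boxes and bodies of unrestricted diameter. Section \ref{constr} constructs the two families of bodies just described, and Section \ref{proof} proves Theorem \ref{main}.

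The letters $c,C$ denote positive universal constants that may change from line to line, and the constants implied by $O(\cdot)$ are universal from now on. Dependence on $\alpha$ is shown by a subscript. We write $[x^k]f$ for the $k$th Taylor coefficient of $f$ at $0$. Complex logarithms are the branches that are real on the real axis.

\section{Preliminaries}\label{prelim}

\subsection{The Wills polynomial in the complex plane}
Let $w=\log W_K$ on $[0,\infty)$, and set
$$\mu=\E[V_K]=w'(1),\qquad G_K(\zeta)=e^{-\mu\zeta}\,\frac{W_K(1+\zeta)}{W_K(1)}.$$
In the next lemma, the concavity of $w$ is known \cite{AHY}, and the lower bound on $w''$ is read off Vitale's form \cite{Vit} of (\ref{had}). The last assertion compares $V_K$ with a Poisson variable; see \cite{DLU} for related uses of monotonicity in Poisson approximation.

\begin{lemma}\label{wills}
Let $K\subset R\,\BB^d$ be a convex body. Then $-2\pi R^2\le w''\le0$. In particular, $\mu\le v_1(K)$ and $0<G_K\le1$ on $(-1,\infty)$. Moreover,
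$$|G_K(\zeta)-1|\le\pi R^2|\zeta|^2e^{\mu|\zeta|^2/2}\qquad\mbox{for all }\zeta\in\mathbb C.$$
\end{lemma}

\begin{proof}
For $t>0$ we have $w'(t)=\E[\rho_{V_{tK}}]$, so $tw''(t)=\Cov(\rho_{V_{tK}},V_{tK})\le0$ by (\ref{ulc}). By (\ref{had}),
$$e^{\pi R^2t^2}W_K(t)=\int_{\R^d}\sup_{a\in K}e^{-\pi\|x\|^2+2\pi t\langle x,a\rangle+\pi t^2(R^2-\|a\|^2)}dx.$$
This is an integral of log-convex functions of $t$, so it is log-convex, and $w''\ge-2\pi R^2$.

Let $\lambda=1+\zeta$ with $t=|\lambda|\neq1$, and let $V,V'$ be independent copies of $V_K$. Then
$$\frac{W_K'(\lambda)-\mu W_K(\lambda)}{W_K(1)}=\frac12\E\big[(\rho_V-\rho_{V'})(\lambda^V-\lambda^{V'})\big].$$
For $k\ge l$ we have $\rho_k\le\rho_l$ and $|\lambda^k-\lambda^l|\le|\zeta|(t^k-t^l)/(t-1)$. Comparing the identity at $\lambda$ with the same identity at $t$, we get
$$|e^{\mu\zeta}G_K'(\zeta)|\le|\zeta|\,\frac{w'(1)-w'(t)}{t-1}\,\frac{W_K(t)}{W_K(1)}\le2\pi R^2|\zeta|\,e^{\mu(t-1)}.$$
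Since $t-1\le{\rm Re}\,\zeta+|\zeta|^2/2$, it follows that $|G_K'(\zeta)|\le2\pi R^2|\zeta|e^{\mu|\zeta|^2/2}$. This extends to $t=1$ by continuity, and we conclude by integrating from $0$ to $\zeta$.
\end{proof}

\subsection{Comparison with the Gaussian Laplace transform}
From the gamma mixture and from $\Var(V_K)=\mu+w''(1)\le\mu$, we obtain
\begin{equation}\label{meanvar}
\E[H_K]=\frac{d-\mu}2\le\sigma^2=\E[H_K]+\frac{\Var(V_K)}4\le\frac d2.
\end{equation}
We shall use the linked variables $\lambda=1+\zeta$ and $\xi=\lambda^2-1$; note that $|\zeta|\le|\xi|$ when ${\rm Re}\,\lambda>0$. For $|\zeta|\le\frac12$, define
\begin{equation}\label{defU}
U(\zeta)=e^{-\sigma^2\xi^2/2}\big(\E[e^{-\xi\sigma F_K}]-\E[e^{-\xi\sigma N}]\big).
\end{equation}
This function vanishes to order $\ell(K)+1$ at $0$. By (\ref{laplace}),
$$1+U=G_Ke^{-g},\qquad g(\zeta)=d\log\lambda-\mu\zeta-\xi\,\E[H_K]+\frac{\sigma^2\xi^2}2.$$
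A direct computation using (\ref{meanvar}) gives
\begin{equation}\label{gder}
g(0)=g'(0)=0,\qquad g''(0)=w''(1),\qquad g'''(\zeta)=\frac{2d}{\lambda^3}+12\sigma^2\lambda.
\end{equation}

Suppose now that $\diam(K)\le D\le\sqrt d$, and set $m=D\sqrt d$. After a translation, $K\subset D\,\BB^d$, so that $\mu\le v_1(K)\le3m$. By (\ref{gder}), $|g(\zeta)|\le\pi D^2|\zeta|^2+5d|\zeta|^3$. Together with Lemma \ref{wills} and $D^2\le m$, this yields
\begin{equation}\label{Ubound}
|U(\zeta)|\le C\big(D^2|\zeta|^2+d|\zeta|^3\big)\,e^{C(m|\zeta|^2+d|\zeta|^3)},\qquad|\zeta|\le\tfrac12.
\end{equation}

\begin{lemma}\label{momTV}
Let $\diam(K)\le D\le c\sqrt d$ with $d\ge C$, and let $L$ be an integer with $1\le L\le\min(\ell(K),M)$. Then
$$d_{TV}(F_K,N)\le d^2\big(CD/\sqrt d\big)^{L/2}.$$
\end{lemma}

\begin{proof}
Write $\epsilon=D/\sqrt d=m/d$ and $r=\sqrt{L/m}$. Then $r\le D^2/d$, so $dr^3\le mr^2=L$. Also $L\le d$, and $\sigma^2\ge d/4$ by (\ref{meanvar}). By (\ref{Ubound}) and the Schwarz lemma, $|U(\zeta)|\le(C|\zeta|/r)^L$ for $|\zeta|\le r$. Hence, for real $|t|\le r$, the characteristic functions of $H_K$ and of $N'=\E[H_K]+\sigma N$ at $t$ differ by at most
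$$(C|t|/r)^Le^{-dt^2/8}\le\Big(\frac{CL}{dr^2}\Big)^{L/2}=(C\epsilon)^{L/2}.$$

Let $f$ be the density of the part of the gamma mixture that corresponds to $V_K\le d/2$. The omitted mass is at most $\sum_{k>d/2}(3m)^k/k!\le(C\epsilon)^{d/2}$. The Fourier transforms of $f$ and of the density $\varphi$ of $N'$ are both bounded by $(1+t^2)^{-d/8}$. The integral of this bound over $|t|>r$ is at most $Ce^{-cdr^2}=Ce^{-cL/\epsilon}$. Fourier inversion therefore gives $\|f-\varphi\|_\infty\le(C\epsilon)^{L/2}$. Finally,
$$d_{TV}(F_K,N)\le\int(\varphi-f)_+\le2d^2\|f-\varphi\|_\infty+\P(|\sigma N|>d^2).$$
The last term is at most $2e^{-d^3}$. It is negligible, since $M\ge1$ forces $\epsilon\ge d^{-1/5}$.
\end{proof}

\subsection{Elements of convex geometry}
\begin{lemma}\label{pert}
Let $K,K'\subset\R^d$ be nonempty compact convex sets such that $f=h_{K'}-h_K$ is $a$-Lipschitz. For $x\in\R^d$ and $y=x-\Pi_K(x)$,
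$$0\le\dist^2(x,K')-\dist^2(x,K)+2f(y)\le a^2.$$
\end{lemma}

\begin{proof}
The function $\Phi(z)=2\langle x,z\rangle-2h_K(z)-\|z\|^2$ has maximum $\dist^2(x,K)$, attained at $y$. By strong concavity, $\Phi(z)\le\Phi(y)-\|z-y\|^2$. Likewise, $\dist^2(x,K')=\max(\Phi-2f)$. Taking $z=y$ gives the first inequality, and $2a\|z-y\|-\|z-y\|^2\le a^2$ gives the second.
\end{proof}

Let $P\subset\R^d$ be a polytope with nonempty interior. Under $\E_\lambda$, let $X$ have the Hadwiger-Wills density of $\lambda P$. Set $Y=X-\Pi_{\lambda P}(X)$, and let $V$ be the dimension of the face whose relative interior contains $\Pi_{\lambda P}(X)$. Splitting $\R^d$ according to this face gives
$$\E_\lambda[f(V,Y)]=\frac1{W_P(\lambda)}\sum_k\lambda^k\sum_{\dim F=k}{\rm Vol}_k(F)\int_{N(F,P)}f(k,y)e^{-\pi\|y\|^2}dy,$$
where $N(F,P)$ is the normal cone of the face $F$, with its $(d-k)$-dimensional Lebesgue measure. Thus $V$ has the law of $V_{\lambda P}$, and the law of $Y$ given $V$ does not depend on $\lambda$. Given $V=k$, the variable $2\pi\|Y\|^2$ has the $\chi^2_{d-k}$ law.

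By Lemma \ref{pert}, the right derivative of $W_{\lambda P+\tau K'}(1)$ at $\tau=0$ equals $2\pi W_P(\lambda)\E_\lambda[h_{K'}(Y)]$. Comparing the coefficients of $\lambda^k$, we recover the classical first variation formula in the form
\begin{equation}\label{variation}
\frac d{d\tau}\Big|_{\tau=0^+}v_{k+1}(P+\tau K')=2\pi\,v_k(P)\,\E[h_{K'}(Y)\,|\,V=k].
\end{equation}

\section{Further comments}\label{comments}

\subsection{Case of boxes}
Comparing third derivatives in $\log(1+U)=\log G_K-g$ gives
$$8\sigma^3\,\E[F_K^3]=2d+12\sigma^2-w'''(1).$$
For a box with sides $a_1,\dots,a_d$ we have $W_K(\lambda)=\prod_i(1+a_i\lambda)$, so $w'''(1)<2d$. Hence $\E[F_K^3]>3/(2\sigma)>2/\sqrt d$. So $\ell(K)=2$ for every box, whatever its diameter, and the examples in Theorem \ref{main}(b) have to be of a different nature.

\subsection{Bodies of arbitrary diameter}\label{arbitrary}
Since $H_K\ge0$, (\ref{meanvar}) gives $F_K\ge-\sqrt{d/2}$. Moreover, $\lambda W_K(\lambda)\frac{d}{d\lambda}\log(1+U)$ is a polynomial in $\lambda$ of degree exactly $d+4$, and it vanishes to order $\ell(K)$ at $\lambda=1$. Every convex body in $\R^d$ therefore satisfies
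\begin{equation}\label{trivial}
d_{TV}(F_K,N)\ge\P\big(N<-\sqrt{d/2}\big)\ge e^{-Cd},\qquad\ell(K)\le d+4.
\end{equation}
Letting $\alpha$ approach $\frac12$ in Theorem \ref{main}(b), we see that the infimum of $d_{TV}(F_K,N)$ over all convex bodies is $\exp(-d^{1-o(1)})$. We do not determine whether it is exponentially small in $d$.

\section{Convex bodies with adjustable Wills polynomial}\label{constr}

\subsection{Prescribing intrinsic volumes near the cube}
If the ball in Steiner's formula may be replaced by an arbitrary second body, the possible coefficient sequences are known \cite{She,HHS}. Here the ball is fixed, and we need the following local statement.

\begin{proposition}\label{cube}
Let $d\ge C$, and let $\psi_0,\dots,\psi_d$ be real numbers with $\psi_0=0$ and $|\psi_k|\le d^{-17}$. There is an origin-symmetric convex body $Q_\psi\subset[-1,1]^d$ such that
$$v_k(Q_\psi)=\binom dk\Big(1+d^{-9}k+d^{-16}k^2(k-1)+\psi_k\Big),\qquad0\le k\le d.$$
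\end{proposition}

\begin{proof}
Let $Q=[-\frac12,\frac12]^d$ and $\eta=d^{-5}$. For $y\ne0$, set
$$\nu(y)=\sum_{i=1}^d\Big(1-\frac{|y_i|}{\eta\|y\|_1}\Big)_+\in[0,d-1].$$
This is a smoothed count of the zero coordinates of $y$. The function
$$\|y\|_1(1+\eta\nu(y))=\sum_i\max(|y_i|,\eta\|y\|_1)$$
is a norm. For $x\in[-1,1]^d$, let $f_x$ be the piecewise affine interpolation of the values $f_x(k-1)=k(k-1)+x_k/2$, $1\le k\le d$. It is convex, so it is the maximum of its affine pieces $s\mapsto as+b$. These satisfy $0\le a\le2d$ and $|b|\le3d^2$. For each piece,
$$\|y\|_1\big(1+d^{-7}(a\nu(y)+b)\big)=\frac a{d^2}\,\|y\|_1(1+\eta\nu(y))+\Big(1-\frac a{d^2}+\frac b{d^7}\Big)\|y\|_1$$
is a norm. Hence $\frac12\|y\|_1(1+d^{-7}f_x(\nu(y)))$ is the support function of a symmetric convex body $K_x\subset2Q$, which depends continuously on $x$.

By the monotonicity of mixed volumes, the coefficients of the polynomial $\tau\mapsto v_k(Q+\tau K_x)$ lie between $0$ and those of $\binom dk(1+2\tau)^k$. Take $\tau=d^{-9}$, and apply (\ref{variation}) to $P=Q$, once with $K'=K_x$ and once with $K'=Q$. For $k\ge1$ we obtain
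$$\frac{v_k(Q+\tau K_x)}{\binom dk}=1+\tau k\Big(1+d^{-7}\,\frac{\E[\|Y\|_1f_x(\nu(Y))\,|\,V=k-1]}{\E[\|Y\|_1\,|\,V=k-1]}\Big)+O(\tau^2k^2).$$

Given $V=k-1$, exactly $k-1$ coordinates of $Y$ vanish. Given their positions, the other coordinates are independent with density $e^{-\pi y^2}$. In particular, the denominator above is at least $1/\pi$. A nonzero coordinate $Y_i$ contributes to $\nu(Y)$ only if $|Y_i|<\eta\|Y\|_1$. With $T_i=\|Y\|_1-|Y_i|$, this event implies $\|Y\|_1\le2T_i$, and its probability given $T_i$ is at most $4\eta T_i$. Therefore
$$\E\big[\|Y\|_1\,|\nu(Y)-(k-1)|\ \big|\ V=k-1\big]\le8\eta d^3.$$
As $f_x$ is $2d$-Lipschitz, the ratio of expectations is $f_x(k-1)+O(1/d)$. Thus
$$\frac{v_k(Q+\tau K_x)}{\binom dk}=1+d^{-9}k+d^{-16}k\Big(k(k-1)+\frac{x_k}2+e_k(x)\Big),$$
where $e_k$ is continuous and $|e_k|\le C/d$. The map $x\mapsto\big(2d^{16}\psi_k/k-2e_k(x)\big)_{k}$ sends $[-1,1]^d$ into itself. By Brouwer's theorem it has a fixed point $x$, and we take $Q_\psi=Q+\tau K_x$.
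\end{proof}

The effect of $\psi$ on the Wills polynomial is described by the Bernstein polynomial
$$\mathcal B\psi(q)=\sum_{k=0}^d\binom dkq^k(1-q)^{d-k}\psi_k.$$
The next lemma says how many of its Taylor coefficients can be prescribed with bounded $\psi$.

\begin{lemma}\label{bernstein}
Let $0<q_0\le\frac12$ and $0<\delta\le1$. Assume that $M_0=dq_0\delta^2\ge C$, and let $L\le cM_0$ be a nonnegative integer. For all $e_0,\dots,e_L\in[-1,1]$ there is a real sequence $\psi$ with $\psi_0=0$ and $|\psi_k|\le4$ such that
$$[z^l]\,\mathcal B\psi\big(q_0(1+\delta z)\big)=e_l,\qquad0\le l\le L.$$
\end{lemma}

\begin{proof}
Write $q=q_0(1+\delta z)$, $m_0=dq_0$ and $s=s(k)=|k-m_0|/(m_0\delta)$. Given $k$, let $y\in\R^d$ have $k$ coordinates equal to $1-q_0$ and $d-k$ equal to $-q_0$. Then
$$S_1:=\Big|\sum_iy_i\Big|=m_0\delta s,\qquad S_2:=\sum_iy_i^2\le k+m_0\le m_0(2+s).$$
For $\omega\in\mathbb C$, the inequality $|1+a|\le e^{{\rm Re}\,a+|a|^2/2}$ gives
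\begin{equation}\label{prod}
\prod_i|1+\omega y_i|\le e^{|\omega|S_1+|\omega|^2S_2/2}.
\end{equation}
Define
$$g_l(k)=(q_0\delta)^{-l}\binom dl^{-1}[\omega^l]\prod_i(1+\omega y_i).$$
Writing a binomial variable as a sum of independent Bernoulli variables shows that $\mathcal Bg_l(q)=z^l$. For $l\ge1$, apply Cauchy's estimate on the circle $|\omega|=l/(S_1+\sqrt{lS_2})$, where (\ref{prod}) is at most $e^l$, and use $\binom dl\ge(d/l)^l$. If $L\le M_0/3000$, we find
$$|g_l(k)|\le\Big(\frac{e(S_1+\sqrt{lS_2})}{m_0\delta}\Big)^l\le\Big(3s+\frac3{10}\Big)^l.$$
(The first inequality is a bound for elementary symmetric polynomials of the type proved in \cite{GY}.) In particular, $|g_l|\le2^{-l}$ on the set $\mathcal I=\{k:s(k)\le\frac1{15}\}$, which does not contain $0$.

With $\omega=\delta z/(1-q_0)$ we have $q^k(1-q)^{d-k}=q_0^k(1-q_0)^{d-k}\prod_i(1+\omega y_i)$. If $|z|\le10^{-3}$ and $k\notin\mathcal I$, then $2+s\le31s$, so that
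$$|g_l(k)|\prod_i|1+\omega y_i|\le e^{3sL+2M_0|z|s+2M_0|z|^2(2+s)}\le e^{M_0s/300}.$$
When $k$ is binomial with parameters $(d,q_0)$, Bernstein's inequality gives $\P(s\ge a)\le2e^{-M_0a^2/(2+a)}\le2e^{-M_0a/31}$ for $a\ge\frac1{15}$. Hence $|\mathcal B(\mathbf 1_{\mathcal I^c}g_l)(q)|\le Ce^{-cM_0}$ for $|z|\le10^{-3}$.

By Cauchy's estimate, the matrix $\big([z^j]\mathcal B(\mathbf 1_{\mathcal I}g_l)\big)_{0\le j,l\le L}$ differs from the identity by at most $C10^{3L}e^{-cM_0}$ in each entry. This is less than $1/(2L+2)$ if $L/M_0$ is small and $M_0$ is large. The inverse of the matrix then has norm at most $2$ on $\ell^\infty$. So the required equations have a solution $\psi=\mathbf 1_{\mathcal I}\sum_la_lg_l$ with real $|a_l|\le2$, and $|\psi_k|\le4$.
\end{proof}

\subsection{A Gaussian polytope}
We use the notation $\E_\lambda,X,Y,V$ of Section \ref{prelim}, now in dimension $p$.

\begin{lemma}\label{polytope}
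Let $p\ge C$ and $R=p^{-1/2}$. There are an origin-symmetric polytope $P\subset R\,\BB^p$ with nonempty interior and a number $r\in(0,R]$ such that the function $u(y)=2\pi p\,(r\|y\|-h_P(y))$ satisfies
$$\E_1[u(Y)]=0,\qquad\E_1[u(Y)V]\ge c,\qquad\sup_{1/2\le\lambda\le2}\E_\lambda[u(Y)^4]\le C.$$
\end{lemma}

\begin{proof}
\step{Step 1: Choice of $P$}
Take $n_p=\lceil e^{p/100}\rceil$ independent standard Gaussian vectors $\mathsf g_i$ in $\R^p$, and let $P=\frac1{2p}{\rm conv}(\pm\mathsf g_i)$. Define $\beta$ by $n_p\,\P(|N|>\beta)=1$, so that $\beta\sim\sqrt{p/50}$, and set $\bar r=\beta/(2p)\sim R/\sqrt{200}$.

For a fixed unit vector $y$, the variable $2p\,h_P(y)$ is the maximum of $n_p$ independent copies of $|N|$. Since $e^{a^2/2}\P(|N|>a)$ decreases in $a\ge0$, this maximum exceeds $\beta+a$ with probability at most $e^{-\beta a}$. For $a\le\beta$, it is less than $\beta-a$ with probability at most $\exp(-e^{\beta a/2})$. Its fourth moment about $\beta$ is therefore $O(\beta^{-4})$. By Gaussian concentration, all the $\|\mathsf g_i\|$ lie in $[\sqrt p/2,2\sqrt p]$ with probability tending to $1$. By Fubini's theorem and Markov's inequality, we can thus fix a realization with nonempty interior whose vertices have norms in $[R/4,R]$ and for which
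\begin{equation}\label{super}
\int(h_P-\bar r)^4\le Cp^{-6}.
\end{equation}
Here and in Step 2, integrals are taken against the uniform probability on the sphere.

\step{Step 2: Choice of $r$ and the covariance}
Let $\omega_k=v_k(P)/v_k(\BB^p)$, and $r_k=\omega_{k+1}/\omega_k$ for $k<p$. The Alexandrov-Fenchel inequalities say that $r_k$ is nonincreasing. We use the classical formulas
$$\omega_1=\int h_P,\qquad\omega_2=\int\Big(h_P^2-\frac{\|\nabla h_P\|^2-h_P^2}{p-1}\Big).$$
For smooth bodies, the second is $\omega_2=\int h(h+\frac1{p-1}\Delta_{\mathbb S^{p-1}}h)$ after an integration by parts, and it extends to all bodies by approximation. Almost everywhere, $\nabla h_P$ is a vertex of $P$. Hence (\ref{super}) gives
$$r_0(r_0-r_1)=\omega_1^2-\omega_2\ge\frac{R^2}{20p}-Cp^{-3}.$$
Since $cR\le r_0\le R$, we get $r_0-r_1\ge cp^{-3/2}$.

For $k<p$, set
$$b_k=2\pi\,\E[\|Y\|\,|\,V=k]=2\sqrt\pi\,\frac{\Gamma(\frac{p-k+1}2)}{\Gamma(\frac{p-k}2)}=\frac{(k+1)v_{k+1}(\BB^p)}{v_k(\BB^p)}.$$
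By (\ref{variation}) with $K'=P$, we have $2\pi\,\E[h_P(Y)\,|\,V=k]=b_kr_k$. So $\E[u(Y)\,|\,V=k]=p\,b_k(r-r_k)$ for $k<p$, while $u(Y)=0$ when $V=p$. Put $a_k=b_k\P(V_P=k)$, and choose $r=\sum a_kr_k/\sum a_k\in(0,R]$. Then $\E_1[u(Y)]=0$, and
$$\E_1[u(Y)V]=\frac p{\sum a_k}\sum_{k<l}a_ka_l(r_k-r_l)(l-k)\ge\frac{p\,a_0a_1(r_0-r_1)}{\sum a_k}.$$
We have $v_1(P)=b_0r_0\in[c,\sqrt{2\pi}]$ and $W_P(1)\le e^{v_1(P)}$. Thus $a_0,a_1\ge c\sqrt p$, whereas $\sum a_k\le\sqrt{2\pi p}$. It follows that $\E_1[u(Y)V]\ge c$.

\step{Step 3: The fourth moment}
Define $\bar u$ like $u$, with $\bar r$ in place of $r$. For $\lambda\le2$, the density of $X$ is at most $e^{4\pi R\|x\|-\pi\|x\|^2}$. Polar coordinates and (\ref{super}) give
$$\E_\lambda[\bar u(X)^4]\le Cp^{-2}\int_{\R^p}\|x\|^4e^{4\pi R\|x\|-\pi\|x\|^2}dx\le C.$$
Since $\bar u$ is $4\pi pR$-Lipschitz and $\|X-Y\|\le2R$, also $\E_\lambda[\bar u(Y)^4]\le C$. Now $u(Y)-\bar u(Y)=2\pi p(r-\bar r)\|Y\|$ has bounded mean under $\E_1$, and $\E_1\|Y\|\ge c\sqrt p$. Hence $|r-\bar r|\le Cp^{-3/2}$. As $\E_\lambda\|Y\|^4\le Cp^2$, the last assertion follows.
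\end{proof}

Let $\mathsf m(\lambda)$ and $\mathsf s(\lambda)$ be the mean and the standard deviation of $u(Y)$ under $\E_\lambda$. For $j=0,1,2$, the polynomials $\E_1[u(Y)^j\lambda^V]$ are bounded by $C$ on the disc $|\lambda|\le2$, by the Cauchy-Schwarz inequality and $\E_1[4^V]\le e^{4v_1(P)}$. Since $\E_\lambda[u(Y)^j]=\E_1[u(Y)^j\lambda^V]/\E_1[\lambda^V]$, we deduce that, for real $|\xi|\le c$ and $\lambda=\sqrt{1+\xi}$,
\begin{equation}\label{ms}
\mathsf m(\lambda)=b\,\xi+O(\xi^2),\qquad\mathsf s(\lambda)=\mathsf s+O(|\xi|),\qquad b,\mathsf s\in[c,C].
\end{equation}
Here $b=\frac12\E_1[u(Y)V]$ and $\mathsf s=\mathsf s(1)$. The lower bound on $\mathsf s$ comes from $4b^2\le\mathsf s^2\,\Var(V_P)$.

\subsection{Deforming a power of the polytope}
\begin{proposition}\label{block}
There are universal constants $c_1,c_2\in(0,1)$ and $B_0$ with the following property. Let $B_0\le B\le\sqrt{\log p}$ and $n\ge p^4$, let $P$ be as in Lemma \ref{polytope}, and set
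$$\delta=\frac B{\sqrt n},\qquad L=\lfloor c_2B^2\rfloor\ge3,\qquad\mathcal T=\prod_{k=3}^L[-c_1^k,c_1^k].$$
There is a continuous family $(A_t)_{t\in\mathcal T}$ of origin-symmetric convex bodies contained in $2\sqrt{n/p}\,\BB^{np}$ such that
$$\Lambda_t(x)=\log\frac{W_{A_t}(\lambda)}{W_P(\lambda)^n},\qquad\lambda=\sqrt{1+\delta x},$$
is holomorphic and bounded by $1$ on the disc $|x|\le c_1$, and
$$\Big|\frac p{B^2}\,[x^k]\Lambda_t-t_k\Big|\le\frac{c_1^k}2,\qquad3\le k\le L.$$
\end{proposition}

\begin{proof}
Fix a universal $x_0\in(0,\frac13]$ with $bx_0\le\frac12$. We shall choose $c_1\le x_0$, then $c_2$, and finally $B_0$. Note that $p\ge e^{B_0^2}$ is large.

\step{Step 1: A convex function with prescribed Gaussian averages}
Consider the real polynomial
$$T(y)=\frac{y^2}{32\pi}+B^2\sum_{k=3}^Lt_k\,\E\Big[\Big(\frac{y+\ii\mathsf sN}{bB}\Big)^k\Big]+(\mbox{an affine function}),$$
where the affine function is chosen so that $T(-B)=T'(-B)=0$. If $N'$ is an independent copy of $N$, then $\E[(y+\mathsf sN'+\ii\mathsf sN)^k]=y^k$. Therefore
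\begin{equation}\label{heat}
B^2+\E[T(bBx+\mathsf sN)]=B^2\Big(\chi_t(x)+\sum_{k=3}^Lt_kx^k\Big),
\end{equation}
where $\chi_t$ is a polynomial of degree at most $2$. For $k\le L\le B^2$ we have $\E|y+\ii\mathsf sN|^k\le(|y|+\mathsf sB)^k$. Thus, if $c_1$ is small enough,
\begin{equation}\label{Tsecond}
\Big|T''(y)-\frac1{16\pi}\Big|\le\frac1{16\pi}\max\Big(1,\frac{|y|}B\Big)^L,\qquad y\in\R.
\end{equation}

Let $\Theta$ be the $C^1$ function that equals $T$ on $[-B,B]$ and is affine on each of the two complementary half-lines. Then $0\le\Theta''\le\frac1{8\pi}$ almost everywhere, and $\Theta'$ has range $[0,\theta_0]$ with $\theta_0=T'(B)\le B$. The Legendre transform of $\Theta$ on this interval is
$$I(\theta)=\max_{|y|\le B}(\theta y-T(y)).$$
It satisfies $|I|\le B^2$, the function $I(\theta)-4\pi\theta^2$ is convex, and
\begin{equation}\label{legendre}
\Theta(y)=\max_{0\le\theta\le\theta_0}(\theta y-I(\theta)),\qquad y\in\R.
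\end{equation}

By (\ref{Tsecond}), $|T(y)-\Theta(y)|\le B^2(|y|/B)^{L+2}\mathbf 1_{\{|y|>B\}}$. Let $x\in[-x_0,x_0]$ and $y=bBx+\mathsf sN$. The event $|y|>B$ implies $\mathsf s|N|>B/2$ and $|y|\le2\mathsf s|N|$. The Cauchy-Schwarz inequality now gives, for $c_2$ small enough,
\begin{equation}\label{trunc}
\E\big|(T-\Theta)(bBx+\mathsf sN)\big|\le B^2C^{L+2}e^{-B^2/(16\mathsf s^2)}\le Ce^{-cB^2}.
\end{equation}
The constants on the right do not change if $c_2$ is decreased further.

\step{Step 2: Definition of the body}
For $s\in[0,1]$, let $P_s=(1-s)P+sr\,\BB^p\subset p^{-1/2}\BB^p$. For $z\in\R^p$, define $\mathcal R_\lambda(z,s)$ by
$$\pi\dist^2(z,\lambda P_s)=\pi\dist^2(z,\lambda P)-\frac{\lambda s}p\,u\big(z-\Pi_{\lambda P}(z)\big)+\mathcal R_\lambda(z,s).$$
Apply Lemma \ref{pert} to $\lambda P_s$ and $\lambda P_{s'}$. It shows that $\mathcal R_\lambda(z,\cdot)$ has a supporting line at each $s$, and exceeds it at $s'$ by at most $4\pi\lambda^2(s'-s)^2/p$. So this function is $C^1$, it vanishes at $0$ together with its derivative, and its derivative is nondecreasing and $8\pi\lambda^2/p$-Lipschitz. Consequently,
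$$J(\theta)=pn\,\E_1\big[\mathcal R_1(X,\theta/\sqrt n)\big]$$
satisfies $0\le J(\theta)\le4\pi\theta^2$, and $J(\theta)-4\pi\theta^2$ is concave. The function $\gamma=B^2+J-I$ is therefore concave on $[0,\theta_0]$, with $0\le\gamma\le CB^2$. Set $\varrho=\sqrt{np/(2\pi)}$ and
$$A_t=\bigcup_{0\le\theta\le\theta_0}\Big((P_{\theta/\sqrt n})^n+\frac{\gamma(\theta)}{2\pi p\varrho}\,\BB^{np}\Big).$$
The support functions of the sets in this union are continuous and concave in $\theta$, so $A_t$ is compact and convex. It is symmetric, and $P^n\subset A_t\subset2\sqrt{n/p}\,\BB^{np}$. It depends continuously on $t$, because $\theta_0$ is continuous in $t$ and $I$ is jointly continuous in $(t,\theta)$.

\step{Step 3: The Wills polynomial on the real axis}
Let $x\in[-x_0,x_0]$ and $\lambda=\sqrt{1+\delta x}$, so that $|\lambda-1|\le\delta\le B/p^2$. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$ under $\E_\lambda$. Put $\mathbf X=(X_i)$, $\mathbf Y=(Y_i)$ and
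$$S=\frac1{\sqrt n}\sum_{i=1}^nu(Y_i),\qquad Z=\pi p\,\big(\|\mathbf Y\|^2-\dist^2(\mathbf X,\lambda A_t)\big)\ge0.$$
By (\ref{had}), $e^{\Lambda_t(x)}=\E[e^{Z/p}]$. We shall show that $Z$ is close to $B^2+\Theta(S)$.

Let $\Delta_\theta=\dist(\mathbf X,\lambda(P_{\theta/\sqrt n})^n)$ and $\widehat J(\theta)=p\sum_i\mathcal R_\lambda(X_i,\theta/\sqrt n)\ge0$. Then
$$\pi p\,\Delta_\theta^2=\pi p\,\|\mathbf Y\|^2-\lambda\theta S+\widehat J(\theta),\qquad\big|\Delta_\theta-\|\mathbf Y\|\big|\le\frac{CB}{\sqrt p}\le C.$$
Adding a ball of radius $a$ changes a distance $\Delta$ into $(\Delta-a)_+$, and $0\le(\Delta-a)_+^2-\Delta^2+2a\Delta\le a^2$. Hence
\begin{equation}\label{Zformula}
Z=\max_{0\le\theta\le\theta_0}\Big(\lambda\theta S-\widehat J(\theta)+\gamma(\theta)\frac{\lambda\Delta_\theta}\varrho\Big)+O\Big(\frac{B^4}{p\varrho^2}\Big).
\end{equation}
By (\ref{legendre}), on the other hand,
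\begin{equation}\label{ideal}
B^2+\Theta(S)=\max_{0\le\theta\le\theta_0}\big(\theta S-J(\theta)+\gamma(\theta)\big).
\end{equation}
We compare the three terms in turn.

First, let $a=\pm1/(B\sqrt n)$. We have $|\mathsf m(\lambda)|\le CB/\sqrt n$ by (\ref{ms}). Since $|u(y)|\le2\pi\sqrt p\,\|y\|$ and $|a|\le p^{-2}$, we also have $\E_\lambda[e^{2|au(Y)|}]\le C$. With the fourth moment bound of Lemma \ref{polytope}, this gives
$$\E_\lambda[e^{au(Y)}]\le1+a\,\mathsf m(\lambda)+a^2\,\E_\lambda\big[u(Y)^2e^{|au(Y)|}\big]\le1+\frac Cn.$$
Thus $\E[e^{|S|/B}]\le C$, and in particular $\E|S|\le CB$.

Second, $\widehat J\,'(\theta)$ is a sum of $n$ independent variables with values in $[0,C\theta/n]$, so its standard deviation is $O(\theta/\sqrt n)$. To estimate its mean, note that $\mathcal R_\lambda(z,s)=\lambda^2\mathcal R_1(z/\lambda,s)$. The density of $X/\lambda$ is proportional to $e^{-\pi\lambda^2\dist^2(\cdot,P)}$, and its derivative in $\lambda$ has $L^1$ norm at most $C\,\E_\lambda\|Y\|^2\le Cp$. Hence $|\E[\widehat J\,'(\theta)]-J'(\theta)|\le C\theta p|\lambda-1|$. Integrating over $\theta$, we get
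$$\E\sup_\theta|\widehat J(\theta)-J(\theta)|\le CB^3/p.$$

Third, $2\pi\|\mathbf Y\|^2$ is a $\chi^2$ variable with $np-\sum_iV_i$ degrees of freedom, where the $V_i$ are copies of $V$ and $\E_\lambda[V^2]\le C$. This gives $\E\big|\|\mathbf Y\|/\varrho-1\big|\le C/p$ and $\E[e^{\|\mathbf Y\|/\varrho}]\le C$.

Inserting these estimates in (\ref{Zformula}) and (\ref{ideal}), we obtain
$$\E|Z-B^2-\Theta(S)|\le CB^3/p.$$
Moreover, $0\le Z\le2B|S|+CB^2(1+\|\mathbf Y\|/\varrho)$, so that $\E[e^{cZ/B^2}]\le C$. Expanding the exponential and then the logarithm gives
$$p\,\Lambda_t(x)=\E[Z]+O(B^4/p)=B^2+\E[\Theta(S)]+O(B^4/p),\qquad|p\,\Lambda_t(x)|\le CB^2.$$

By the Berry-Esseen theorem in Wasserstein distance \cite[Chapter 4]{CGS}, the law of $S$ is within $C\,\E_\lambda|u(Y)|^3/(\mathsf s(\lambda)^2\sqrt n)=O(n^{-1/2})$ of that of $\sqrt n\,\mathsf m(\lambda)+\mathsf s(\lambda)N$. By (\ref{ms}), the latter is within $O(B^2/\sqrt n)$ of the law of $bBx+\mathsf sN$. The function $\Theta$ is $B$-Lipschitz, and $1/p\le e^{-B^2}$. Using (\ref{heat}) and (\ref{trunc}), we conclude that
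\begin{equation}\label{real}
f(x):=\frac p{B^2}\Lambda_t(x)-\chi_t(x)-\sum_{k=3}^Lt_kx^k=O(e^{-cB^2}),\qquad x\in[-x_0,x_0].
\end{equation}
In particular, $\chi_t$ is bounded by $C$ on $[-x_0,x_0]$, so its coefficients are $O(1)$.

\step{Step 4: From the real axis to Taylor coefficients}
Apply Lemma \ref{wills} to $A_t$ and to $P^n$, with radius $2\sqrt{n/p}$. For both bodies $\mu\le6n$. For complex $|x|\le x_0$ and $\zeta=\lambda-1$, both $G_{A_t}(\zeta)$ and $G_{P^n}(\zeta)$ therefore differ from $1$ by at most
$$\frac{4\pi B^2}p\,e^{B^2/3}\le\frac{e^{B^2/2}}p\le p^{-1/2}.$$
So $\Lambda_t$ is holomorphic on this disc, and it equals an affine function of $\zeta$ up to an error $O(e^{B^2/2}/p)$. By Step 3, this affine function is $O(e^{B^2/2}/p)$ at $x=0$ and at $x=x_0$. The same then holds on the whole disc, since $|\zeta(x)|\le C\zeta(x_0)$. Thus $|\Lambda_t|\le1$ and $|f|\le Ce^{B^2/2}$ for $|x|\le x_0$.

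In each of the two half-discs, the harmonic measure of the semicircle seen from $x$ is at most $\frac4\pi\arctan(|x|/x_0)$. By the two-constants theorem and (\ref{real}), there is a universal $x_1\in(0,x_0)$ such that $|f|\le Ce^{-cB^2}$ on the disc $|x|\le x_1$. For $k\le L$, Cauchy's estimate gives $|[x^k]f|\le Cx_1^{-k}e^{-cB^2}\le c_1^k/2$, provided $c_2$ is small and $B_0$ is large. As $\chi_t$ has degree at most $2$, this is the required bound.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

\begin{proof}[Proof of part (a)]
Write $\varepsilon=d_{TV}(F_K,N)$ and $m=D\sqrt d$, and assume that $K\subset D\,\BB^d$.

\step{Step 1: The general bounds}
If $48\pi D^2>d$, then $M\ge cd$ and (\ref{lower}) follows from (\ref{trivial}). So assume that $\delta:=12\pi D^2/d\le\frac14$. Increasing $D$ to $d^{3/10}$ if necessary, we may also assume that $M\ge1$. Set $a=\pi D^2\delta^2$. Then
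$$d\delta^3=12a,\qquad m\delta^2=(12\pi)^2M,\qquad d^{-1}\le a\le CM.$$
By (\ref{gder}), $g'''\ge d$ on $[0,\frac14]$, so $g(\delta)\ge d\delta^3/6-\pi D^2\delta^2=a$. Since $0<G_K(\delta)\le1$, we get $|U(\delta)|\ge1-e^{-a}\ge ae^{-a}$. Together with (\ref{Ubound}), this gives
\begin{equation}\label{two}
|U(\delta)|\ge ae^{-CM},\qquad\max_{|\zeta|=2\delta}|U(\zeta)|\le ae^{CM}.
\end{equation}
The Schwarz lemma yields $e^{-CM}\le2^{-\ell(K)}e^{CM}$, that is, $\ell(K)\le CM$.

If $|\zeta|=1/d$, then $|\xi|\le3/d$. As $H_K$ is stochastically dominated by a gamma variable with shape $d/2$, both $e^{-\xi\sigma F_K}$ and $e^{-\xi\sigma N}$ have $L^2$ norm at most $C$. The Cauchy-Schwarz inequality in (\ref{defU}) then gives $|U(\zeta)|\le C\sqrt\varepsilon$. Apply Hadamard's three circles theorem with the radii $1/d<\delta<2\delta$. With $\vartheta=\log2/\log(2\delta d)\ge\log2/\log d$, we obtain from (\ref{two})
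$$ae^{-CM}\le(C\sqrt\varepsilon)^\vartheta\,(ae^{CM})^{1-\vartheta}.$$
Hence $C\sqrt\varepsilon\ge ae^{-2CM/\vartheta}$, which proves (\ref{lower}).

\step{Step 2: Diameters below the threshold}
Increasing $D$ if necessary, we may assume that $M$ equals a small universal constant, to be chosen. Then $D\asymp d^{3/10}$, $m\asymp d^{4/5}$ and $\sigma^2\asymp d$. By Lemma \ref{wills}, $|G_K-1|\le CD^2/m\le\frac12$ on the disc $|\zeta|\le m^{-1/2}$. Therefore
$$\big|[\zeta^k]\log G_K\big|\le CD^2m^{k/2-1}.$$
For $k=3$, the right-hand side is $Cd\sqrt M$. On the other hand, $d/3\le[\zeta^3]g\le2d$ by (\ref{gder}), and $\log(1+U)=\log G_K-g$ vanishes to order at least $3$. If $M$ is small enough, then for $|\zeta|\le\frac12m^{-1/2}$,
$$\log(1+U(\zeta))=-a_3\zeta^3+O(d^{7/5}|\zeta|^4),\qquad d/6\le a_3\le3d.$$
Choose $\xi=\ii/\sigma$, so that $|\zeta|\asymp d^{-1/2}$. The remainder is $O(d^{-3/5})$, and thus $|U(\zeta)|\ge c/\sqrt d$. By (\ref{defU}), $|U(\zeta)|\le2\sqrt e\,\varepsilon$. This proves the last assertion of (a).
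\end{proof}

\begin{proof}[Proof of part (b)]
We first construct a body with $\ell(K)\ge c_\alpha M$.

\step{Step 1: Choice of the parameters}
Let $C_1\ge1$ be a large universal constant, to be fixed in Step 2, and set
$$p=\Big\lceil\frac{4\sqrt d}D\Big\rceil,\qquad B^2=\min\Big(\log p,\frac d{4C_1^2p^5}\Big),\qquad n=\lceil C_1^2B^2p^4\rceil.$$
Then $p\ge d^{1/2-\alpha}$ and $d/p^5\asymp M$. If $C_\alpha$ is large enough, Proposition \ref{block} applies, and we use its notation $\delta,L,\mathcal T,A_t,\Lambda_t$. We have
$$\frac1{2C_1p^2}\le\delta\le\frac1{C_1p^2},\qquad np\le\frac d2.$$
Let $j=\lfloor d/(2np)\rfloor\ge d/(4np)$ and $d'=d-jnp\in[d/2,d]$. With $Q_\psi$ given by Proposition \ref{cube} in dimension $d'$, consider the symmetric convex bodies
$$K_{t,\psi}=(A_t)^j\times\tfrac1pQ_\psi\subset\R^d.$$
Their points have squared norm at most $4jn/p+d/p^2\le3d/p^2$, so $\diam(K_{t,\psi})\le D$.

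Fix one body $Q_0$ corresponding to $\psi=0$. With $q=\lambda/(p+\lambda)$,
\begin{equation}\label{WQ}
W_{Q_\psi}(\lambda/p)=W_{Q_0}(\lambda/p)+(1+\lambda/p)^{d'}\mathcal B\psi(q).
\end{equation}
The formula for the factorial moments of the binomial law also gives
\begin{equation}\label{WQ0}
W_{Q_0}(\lambda/p)=(1+\lambda/p)^{d'}\big(1+O(d^{-8})\big),\qquad|\lambda|\le2.
\end{equation}

\step{Step 2: Cancelling the first cumulants}
With $\xi=\delta x$ and $\lambda=\sqrt{1+\xi}$, write
$$\Psi_t(x)=\log\big(\lambda^{-d}W_{K_{t,0}}(\lambda)\big)=j\Lambda_t(x)+\Omega(\delta x),$$
where
$$\Omega(\xi)=-d\log\lambda+jn\log W_P(\lambda)+\log W_{Q_0}(\lambda/p).$$
We have $W_P(1)\ge1$, and $|W_P|\le C$ on the disc $|\lambda|\le2$. With (\ref{WQ0}), this shows that $\Omega$ is holomorphic and $O(d)$ on a disc $|\xi|\le c$. Since $jB^2/p\ge d\delta^2/(4p^2)$, we get for all $k\ge3$
$$\frac p{jB^2}\,\big|[x^k]\Omega(\delta x)\big|\le C^kp^2\delta^{k-2}\le C^kC_1^{-k/3}\le\frac{c_1^k}2,$$
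once $C_1$ is large enough. By Proposition \ref{block}, the continuous map
$$t\mapsto\Big(t_k-\frac p{jB^2}[x^k]\Psi_t\Big)_{3\le k\le L}$$
sends $\mathcal T$ into itself. Let $t$ be a fixed point. Then $[x^k]\Psi_t=0$ for $3\le k\le L$. By (\ref{laplace}), the cumulants of $H_{K_{t,0}}$ of these orders vanish, so $\ell(K_{t,0})\ge L$. If $B^2<\log p$, then $L\ge cM$, and we take $K=K_{t,0}$.

\step{Step 3: Cancelling the remaining cumulants}
Suppose that $B^2=\log p$, so that $L\ge c_\alpha\log d$. Let $\Psi^*$ be the Taylor polynomial of degree $2$ of $\Psi_t$. Since $\Psi_t=O(d)$ on the disc $|x|\le c_1$, the Schwarz lemma provides $x_\alpha\in(0,c_1)$, depending only on $\alpha$, such that
$$|\Psi_t(x)-\Psi^*(x)|\le Cd\,(|x|/c_1)^L\le d^{-20},\qquad|x|\le x_\alpha.$$
By (\ref{WQ0}), the function
$$\mathcal E=(1+\lambda/p)^{-d'}\,W_{Q_0}(\lambda/p)\,\big(e^{\Psi^*(x)-\Psi_t(x)}-1\big)$$
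is bounded by $d^{-19}$ on this disc.

Set $q_0=1/(p+1)$ and $\delta'=x_\alpha\delta/10$, and write $q=q_0(1+\delta'z)$. Then $\lambda-1=\delta'z/(1-q)$, so $|z|\le1$ implies $|x|\le x_\alpha$. The Taylor coefficients of $\mathcal E$ in $z$ are therefore real and bounded by $d^{-19}$. Moreover,
$$M_0=d'q_0\delta'^2\ge c_\alpha\,d/p^5\ge c_\alpha M,$$
which is large if $C_\alpha$ is. Lemma \ref{bernstein} gives an integer $L'\ge c_\alpha M$ and a sequence $\psi$, with $\psi_0=0$ and $|\psi_k|\le4d^{-19}\le(d')^{-17}$, such that $\mathcal B\psi(q)-\mathcal E$ vanishes to order at least $L'+1$ at $\lambda=1$.

Take $K=K_{t,\psi}$. By (\ref{WQ}), the functions $W_{Q_\psi}(\lambda/p)$ and $W_{Q_0}(\lambda/p)e^{\Psi^*-\Psi_t}$ have the same Taylor expansion up to order $L'$. Hence so do $\log(\lambda^{-d}W_K(\lambda))$ and $\Psi^*$. As $\Psi^*$ is a quadratic polynomial in $\xi$, (\ref{laplace}) shows that $\ell(K)\ge L'$.

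\step{Step 4: Conclusion}
In both cases $\ell(K)\ge c_\alpha M$, where we may assume $c_\alpha\le1$, and $c_\alpha$ does not depend on $C_\alpha$. Lemma \ref{momTV} gives
$$d_{TV}(F_K,N)\le d^2\big(Cd^{\alpha-\frac12}\big)^{\lfloor c_\alpha M\rfloor/2}.$$
When $d$ and $M$ exceed a large enough $C_\alpha$, the right-hand side is at most $d^{-c_\alpha(1-2\alpha)M/16}$. This proves (\ref{upper}).
\end{proof}

\end{document}
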